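# A complete goodness-of-fit test for multi-layer stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test for the number of communities in a multi-layer network is usually built on one statistic, and some underfitted models escape it. We determine which statistics are needed. The null model has $K_0$ communities and unknown layer-specific connectivity matrices. Under the alternative, these communities split into any number of parts of expected size at least of order $\sqrt n$. The layers are perturbed independently according to an unknown law, with no condition on rank, sign or separation. We prove that the signed counts of eight small motifs control the signal in every polynomial of the data. As the number of layers grows, this gives a polynomial-time test that is consistent against every such alternative that any bounded-degree polynomial can detect, even a polynomial designed for that alternative. Against degree $D$, the test loses at most a power of $D$ in signal amplitude. The list is exact: for each of the eight motifs there is an alternative that no other irreducible motif detects. The layers may have vanishing average degree. For $K_0\ge2$, the test requires the $K_0$ null communities to be recovered.

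## 1 Introduction

Relational data often come as many networks on one set of nodes, indexed by time, product or type of contact [1]. The multi-layer stochastic block model (multi-layer SBM) describes such data by one partition of the nodes and one connectivity matrix per layer [2, 3]. After fitting $K_0$ communities, the analyst has to decide whether further communities remain in the residuals.

For one layer, the available tests use extreme eigenvalues [4, 5], signed cycles [6, 7, 8] or combinations of motifs [9]. For several layers, Qing [10] proposed adding the residual matrices and taking the trace of the cube of the normalized sum. That work studies power under a separation condition on the average layer. Averaging can remove the signal, which is why Lei and Lin [3] add squared adjacency matrices. A cubic trace can also cancel between positive and negative eigenvalues. Each such failure can be repaired with another statistic, and multi-layer networks offer many motifs to choose from [11]. This raises the question of whether some finite list of statistics suffices for all underfitted models.

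The benchmark must account for computation, because exhaustive search can succeed in multi-layer models where efficient methods are believed to fail [12]. We use the standard benchmark of low-degree polynomials [13, 14]. Known lower bounds of this kind concern a specific two-community model with unknown layer signs [12], other parametric multi-layer families [15], or a fixed number of equally likely labels [16].

The closest work on lists of statistics concerns a single dense graph. Yu, Zadik and Zhang [17] proved that stars are optimal among bounded-degree tests for planted subgraphs. Bangachev and Bresler [18] asked whether stars, triangles and 4-cycles suffice for block models, and proved this for several classes, including a bounded number of communities of linear size. We take the question from them. With many layers the answer is different, since motifs can be tied together through layers as well as through nodes. Our contributions are as follows.

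- **A comparison inequality.** Eight motif means bound the total signal in all motifs of any given size (Theorem 1). The number of communities may be of order $\sqrt n$, and no relation is imposed between the number of layers, the sparsity and $n$.
- **A complete test.** We remove the unknown connectivity matrices from the eight statistics and obtain their null distribution and power (Theorems 2 and 3). The test uses no knowledge of the alternative, yet it is consistent whenever any bounded-degree polynomial separates the two hypotheses (Theorem 4).
- **Exactness of the list.** None of the eight motifs can be dropped or replaced by other irreducible motifs (Theorem 5). Two of them are disconnected as graphs. The three-layer triangles that make up most of the statistic of [10] are not on the list.

To our knowledge, no complete finite list was previously known for multi-layer networks. Our optimality statements concern polynomials and are not information-theoretic. No result of [10] is used in the proofs.

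Section 2 defines the model. Section 3 introduces the ideal statistics and the comparison inequality. Section 4 gives the feasible statistics, and Section 5 gives the algorithm and its optimality. Section 6 works out examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Multi-layer stochastic block model

**Definition 1 (Null and underfitted models).** Let $z\in[K_0]^n$, let $n_k=|\{i:z_i=k\}|$, and let $B_1,\dots,B_L$ be deterministic symmetric $K_0\times K_0$ matrices.

- Under $\mathbb P_0$, the variables $A_{\ell,ij}$ with $i<j$ and $\ell\in[L]$ are independent $\mathrm{Bernoulli}(B_{\ell,z_iz_j})$.
- Under $\mathbb P_1$, the set $[K]$ is partitioned into $\mathcal K_1,\dots,\mathcal K_{K_0}$, and $\pi\in(0,1]^K$ sums to one on each part. The labels $\theta_i\in\mathcal K_{z_i}$ are drawn independently from $\pi$. Independently of them, $\Delta_1,\dots,\Delta_L$ are i.i.d. copies of a random symmetric $K\times K$ matrix $\Delta$ such that, almost surely,
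$$\sum_{x\in\mathcal K_k}\sum_{y\in\mathcal K_{k'}}\pi_x\pi_y\Delta_{xy}=0\qquad\text{for all }k,k'. \tag{1}$$
Given these variables, the $A_{\ell,ij}$ are independent $\mathrm{Bernoulli}(B_{\ell,z_iz_j}+\Delta_{\ell,\theta_i\theta_j})$.

Condition (1) says that $B_\ell$ is the population $K_0$-block fit to layer $\ell$, so $\Delta_\ell$ is what the fit misses. Drawing the $\Delta_\ell$ from a common law expresses that we do not know how any particular layer departs from the fit. A deterministic $\Delta$ gives the same departure in all layers. A law symmetric about zero gives departures that cancel on average.

We fix $K_0$ and constants $\delta\in(0,1)$ and $b\ge1$. Everything else may depend on $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 1.** We have $n_k\ge\delta n$ for all $k$. For some $\rho\in(0,1]$, all entries of all $B_\ell$ lie in $[\delta\rho,\min(\rho,1-\delta)]$, and all edge probabilities under $\mathbb P_1$ lie in $[0,\rho]$.

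**Assumption 2.** We have $n_k\pi_x\ge\delta\sqrt n$ for all $k$ and all $x\in\mathcal K_k$.

Assumption 2 allows unbalanced communities. It covers the balanced range $K=o(\sqrt n)$ considered in [10].

**Assumption 3.** For every polynomial $f$ of degree at most four in the entries of $\Delta$, and every integer $p\ge2$,
$$\|f(\Delta)\|_p\le p^{\,b}L^{\frac14-\frac1{2p}}\|f(\Delta)\|_2 .$$

This is the analogue of Assumption 2 for layers. A polynomial of degree $k$ satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ in independent uniform signs [19], and $\|f\|_p\le(C_kp)^k\|f\|_2$ in a log-concave vector [20]. So Assumption 3 holds, even without the power of $L$, if $\Delta$ is deterministic or is a bounded-degree polynomial in such variables.

It also holds for any mixture of these laws whose weights are all at least $w=\delta L^{-1/2}$, because mixing multiplies the bound by at most $w^{1/p-1/2}$. Thus there may be up to order $\sqrt L$ unrelated types of layers. Proposition 1 shows that this exponent cannot be improved.

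We call a sequence of models *admissible* if Assumptions 1–3 hold and $L\to\infty$ as $n\to\infty$. Statistics $f=f_n(A)$ *strongly separate* the two hypotheses if
$$|\mathbb E_1f-\mathbb E_0f|\big/(\operatorname{Var}_0f+\operatorname{Var}_1f)^{1/2}\to\infty .$$
If polynomials of degree $D$ do so, then centering them shows that
$$\mathrm{Adv}_D:=\sup_{\deg f\le D}\ \mathbb E_1f\big/(\mathbb E_0f^2)^{1/2}\to\infty .$$
These polynomials may depend on $z$, on the $B_\ell$, on $\pi$ and on the law of $\Delta$. Constants $C$ depend only on $\delta$ and $b$, and on the size of a motif when that size is fixed.

## 3 Ideal test statistics and a comparison inequality

An *edge* is a node pair together with a layer, $a=(\{i,j\},\ell)$. Write $A_a=A_{\ell,ij}$ and $B_a=B_{\ell,z_iz_j}$. Put $X_a=(A_a-B_a)/\sqrt\rho$, and $X_\alpha=\prod_{a\in\alpha}X_a$ for a set $\alpha$ of edges.

A *motif* $F$ is the orbit of a nonempty edge set under permutations of the layers and $z$-preserving permutations of the nodes. Let $e(F)$, $v(F)$ and $c(F)$ be its numbers of edges, nodes and layers. For motifs of bounded size and large $n$,
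$$|F|\asymp n^{v(F)}L^{c(F)}. \tag{2}$$
A motif is *irreducible* if its edges cannot be split into two nonempty groups that share neither a node nor a layer. Define
$$T_F^{\rm ideal}=|F|^{-1/2}\sum_{\alpha\in F}X_\alpha,\qquad \mu_F=\mathbb E_1T_F^{\rm ideal},\qquad \sigma_F^2=\operatorname{Var}_0T_F^{\rm ideal}.$$
Under $\mathbb P_0$, the $X_\alpha$ are centered and orthogonal, and $\delta^2\le\mathbb E_0X_a^2\le1$. Under $\mathbb P_1$, the mean $t_\alpha=\mathbb E_1X_\alpha$ is constant on each motif. Hence $\delta^{e(F)}\le\sigma_F\le1$, $\mu_F=|F|^{1/2}t_\alpha$ for $\alpha\in F$, and
$$\mathrm{Adv}_D^2=1+\sum_{1\le|\alpha|\le D}\frac{t_\alpha^2}{\mathbb E_0X_\alpha^2}\le1+\sum_{F:\,e(F)\le D}\delta^{-2e(F)}\mu_F^2. \tag{3}$$

Let $\mathcal E$ be the set of motifs having one of the eight shapes in Table 1, with the nodes assigned to null communities in every possible way. For $K_0=1$ it has exactly eight elements. In that case put
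$$W=\sqrt{n/\rho}\;\operatorname{diag}(\pi)^{1/2}\,\Delta\,\operatorname{diag}(\pi)^{1/2},\qquad u=n^{1/4}\sqrt\pi,$$
and let $W'$ be an independent copy of $W$. The last column of the table follows from (2).

**Table 1.** The eight shapes.

| Shape | Description | Order of $\lvert\mu_F\rvert$ when $K_0=1$ |
|---|---|---|
| Wedge | path with two edges, in one layer | $L^{1/2}\,\mathbb E\lVert Wu\rVert^2$ |
| Cross wedge | path with two edges, in two layers | $L\,\lVert(\mathbb EW)u\rVert^2$ |
| Overlap | one node pair, in two layers | $L\,\lVert\mathbb EW\rVert_{\rm F}^2$ |
| Double overlap | two node-disjoint overlaps, in the same two layers | $L\,\mathbb E(\operatorname{tr}WW')^2$ |
| Triangle | 3-cycle in one layer | $L^{1/2}\,\lvert\mathbb E\operatorname{tr}W^3\rvert$ |
| Double triangle | two node-disjoint triangles, in the same layer | $L^{1/2}\,\mathbb E(\operatorname{tr}W^3)^2$ |
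| Square | 4-cycle in one layer | $L^{1/2}\,\mathbb E\operatorname{tr}W^4$ |
| Cross square | 4-cycle with consecutive layers $\ell,\ell,\ell',\ell'$ | $L\,\lVert\mathbb EW^2\rVert_{\rm F}^2$ |

For any $K_0$, we measure the signal by
$$M=\max_{F\in\mathcal E}|\mu_F|^{1/e(F)} .$$
Multiplying $\Delta$ by $\lambda>0$ multiplies $M$ by $\lambda$. The following inequality is our main result.

**Theorem 1 (Eight shapes control all motifs).** Suppose that Assumptions 1–3 hold, $L\ge2$, and $n$ exceeds a constant depending on $\delta$. There is $C=C(\delta,b)$ such that, for all $e\ge1$ and $D\ge1$,
$$\sum_{F:\,e(F)=e}\mu_F^2\le\big(Ce^{3+4b}M\big)^{2e},\qquad \mathrm{Adv}_D^2\le1+\sum_{e=1}^D\big(Ce^{3+4b}M\big)^{2e}.$$

The proof uses two independent copies of the latent variables, as is usual in low-degree calculations [14]. This produces a random matrix indexed by pairs of communities, related to the characteristic tensor of [16]. Assumption 2 says that each such pair contains at least a constant number of nodes on average. The sums over motifs then become graph sums of a matrix with bounded vertex weights.

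Mingo and Speicher [21] bound graph sums by operator norms and a power of the dimension. We need a bound free of the dimension, and we obtain one from the Schatten 4-norm for all connected graphs except four. The randomness of the layers is handled last, and this is where the two doubled shapes enter.

The next two lemmas describe the ideal statistics under each hypothesis.

**Lemma 1.** Suppose that Assumption 1 holds and $L\min(1,n\rho)^6\to\infty$. Under $\mathbb P_0$, the vector $(T_F^{\rm ideal}/\sigma_F)_{F\in\mathcal E}$ converges in distribution to $N(0,I)$.

**Lemma 2.** Under the conditions of Theorem 1, every motif $F$ with $e\le6$ edges satisfies
$$\operatorname{Var}_1T_F^{\rm ideal}\le C(1+M)^{2e-2}+CM^{2e}\big/\sqrt{\min(n,L)} .$$

## 4 Proposed test statistics and their theoretical properties

The ideal statistics involve $z$ and the $B_\ell$. As in [5, 10], the labels come from a community detection algorithm run with $K_0$ communities.

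**Assumption 4.** We have $n^2\rho\to\infty$. Under both hypotheses, the estimate $\hat z$ equals $z$ up to relabeling with probability tending to one.

The condition on $\hat z$ is vacuous for $K_0=1$. For $K_0\ge2$ it asks for exact recovery of the coarse partition, which is more than [10] asks under the null. It asks nothing about the finer labels $\theta$. The condition on $\rho$ allows the average degree in every layer to vanish.

Substituting block averages for the $B_\ell$ would create a small bias in each layer, and these biases add up when $L$ is large. We avoid this by differencing. Given $\alpha\in F$, choose for each $a\in\alpha$ a *twin* $a^*$ that lies in the same layer and joins the same two null communities. The endpoints of the twins must be distinct from each other and from the nodes of $\alpha$. Let $\hat B_a$ be the observed edge density in the layer and block of $a$. With $\hat z$ in place of $z$, define
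$$S_F=\sum_{\alpha\in F}\ \operatorname*{avg}_{\text{twins}}\ \prod_{a\in\alpha}(A_a-A_{a^*}),\qquad \hat V_F=\sum_{\alpha\in F}\prod_{a\in\alpha}\hat B_a(1-\hat B_a),\qquad T_F=\frac{S_F}{\hat V_F^{1/2}}, \tag{4}$$
where $0/0=0$. Each sum runs over a bounded number of node and layer indices, so it is computable in time polynomial in $n$ and $L$.

**Lemma 3.** Consider an admissible sequence, let $F\in\mathcal E$ have $e$ edges, and compute (4) with the true $z$. Put $R_F=(\rho^e|F|)^{-1/2}S_F-T_F^{\rm ideal}$. Then
$$\mathbb E_0R_F^2\le C/n,\qquad \mathbb E_1R_F^2\le C(1+M)^{2e}/n .$$
If $n^2\rho\to\infty$, then $\hat V_F/(\rho^e|F|\sigma_F^2)$ tends to one in probability under $\mathbb P_0$ and is $O_P(1)$ under $\mathbb P_1$. The statements about $\mathbb P_0$ use only Assumption 1.

Our test statistic is $T=\max_{F\in\mathcal E}|T_F|$.

**Theorem 2 (Null distribution).** Under Assumptions 1 and 4, $\limsup\mathbb P_0(T>t)\le|\mathcal E|/t^2$ for every $t>0$. If also $L\min(1,n\rho)^6\to\infty$, then $(T_F)_{F\in\mathcal E}\xrightarrow{d}N(0,I)$ under $\mathbb P_0$.

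**Theorem 3 (Power).** Consider an admissible sequence satisfying Assumption 4. If $M\to\infty$ and $t_n=o(M^2)$, then $\mathbb P_1(T>t_n)\to1$.

## 5 Hypothesis testing algorithm and its optimality

**Algorithm 1 (Eight-motif test).**

*Input:* the layers $A_1,\dots,A_L$, a candidate $K_0$, and a level $\eta\in(0,1)$.

1. Estimate $\hat z$ with $K_0$ communities.
2. Compute $T_F$ from (4) for every $F\in\mathcal E$.
3. Reject $H_0:K=K_0$ if $T>\sqrt{|\mathcal E|/\eta}$.

By Theorem 2, the asymptotic level is at most $\eta$. When the normal limit holds, the threshold may be replaced by the solution of $(2\Phi(t)-1)^{|\mathcal E|}=1-\eta$, where $\Phi$ is the standard normal distribution function. This gives asymptotic level exactly $\eta$.

**Theorem 4 (Completeness).** Consider an admissible sequence.

1. The following statements are equivalent:
   - (i) polynomials of some fixed degree strongly separate $\mathbb P_0$ and $\mathbb P_1$;
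   - (ii) $T^{\rm ideal}_{F_n}$ strongly separates them for some $F_n\in\mathcal E$;
   - (iii) $M\to\infty$.

   Under Assumption 4, they imply that the power of Algorithm 1 tends to one.
2. If polynomials of any degrees $D_n$ strongly separate the hypotheses, then $M\ge C^{-1}D_n^{-(3+4b)}$ for all large $n$.

To interpret part 2, suppose that degree $D_n$ detects $\Delta$. Then Algorithm 1 detects $\lambda_n\Delta$ whenever $\lambda_n/D_n^{3+4b}\to\infty$ and the assumptions still hold. For polylogarithmic degree, the usual proxy for polynomial time, the loss is polylogarithmic.

Call a finite family of irreducible motifs *complete* if, with that family in place of $\mathcal E$, statement (i) implies statement (ii) for every admissible sequence.

**Theorem 5 (All eight are needed).** Let $K_0=1$. For each $F^*\in\mathcal E$ there is an admissible sequence along which $|\mu_{F^*}|\to\infty$, while $\mu_F\to0$ for every other irreducible motif $F$. Consequently, a finite family of irreducible motifs is complete if and only if it contains all eight.

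## 6 Examples

In this section $K_0=1$. With a bounded number of communities, the eight signals reduce to four.

**Corollary 1.** If $K$ is bounded and the conditions of Theorem 1 hold, then
$$M^2\asymp L\|(\mathbb EW)u\|^2+\sqrt L\,\mathbb E\|Wu\|^2+L\|\mathbb EW\|_{\rm F}^2+\sqrt L\,\mathbb E\|W\|_{\rm F}^2 .$$

For two equal communities and $\Delta$ of order $\rho$ with zero row sums, this gives $M^2\asymp n\rho L$ when the layers agree. It gives $M^2\asymp n\rho\sqrt L$ when they carry independent uniform signs. The second rate is the computational threshold found, up to logarithms, in [3, 12].

With many communities, the choice of statistic changes the rate. Take $K$ equal communities and $W=s\lambda P$, where $P$ projects onto the orthogonal complement of $u$. The ideal cubic statistic of [10] has mean of order $L^{-3/2}\,\mathbb E\operatorname{tr}(\sum_\ell W_\ell)^3$.

- If $s=1$, that mean diverges only when $L\lambda^2\gg K^{-2/3}$. Table 1 gives $M^2\asymp KL\lambda^2$, so $L\lambda^2\gg K^{-1}$ suffices. The best statistic is the overlap, a residual form of a familiar descriptive measure for multiplex networks [22].
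- If $s$ is a uniform sign, the cubic statistic has mean zero. The cross square, which corresponds to the squared matrices of [3], needs $\sqrt L\lambda^2\gg K^{-1/2}$. The double overlap needs only $\sqrt L\lambda^2\gg K^{-1}$. Since $M^2\asymp K\sqrt L\lambda^2$, no bounded-degree polynomial does better.

Finally, Theorem 1 fails for rarer layer types, and enlarging the list does not restore it.

**Proposition 1.** Fix $\varepsilon\in(0,1/2)$ and $D\ge6$. There is a sequence satisfying Assumptions 1 and 2 in which $\Delta$ takes two values, each with probability at least $L^{-1/2-\varepsilon}$, with the following property. Every motif with at most $D$ edges has $\mu_F\to0$, while some motif with $2D+1$ edges has $\mu_F\to\infty$.

## 7 Conclusion

For multi-layer SBMs with many layers, eight residual statistics detect every underfitted model in our class that a bounded-degree polynomial can detect, and each of the eight is necessary. The number $M$ gives the detection boundary for each alternative separately.

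Several cases remain outside the theory. We have not treated communities smaller than $\sqrt n$, degree correction under the null, or perturbations whose law depends on $B_\ell$. It would also be useful to tolerate errors in the coarse labels and to find the best power of $D$ in Theorem 4. We have not studied finite-sample performance.

## Appendix A. Proofs of theoretical results

For a symmetric matrix $H$, write $\|H\|_{S_4}=(\operatorname{tr}H^4)^{1/4}$. Lemmas 4 and 5 are proved in Appendix B.

### A.1 Proof of Theorem 1

The second bound follows from the first and (3). Both sides of the first bound are homogeneous of degree $2e$ in $\Delta$, and the argument below does not use the range of the edge probabilities. We may divide $\Delta$ by any number larger than $M$. It therefore suffices to assume $M\le1$ and prove that
$$\sum_{|\alpha|=e}t_\alpha^2\le(Ce^{6+8b})^e. \tag{5}$$

**Step 1: Two copies.** Let $\Xi=\bigcup_k\mathcal K_k\times\mathcal K_k$. For $\xi=(x,x')\in\mathcal K_k^2$, set $\nu_\xi=n_k\pi_x\pi_{x'}$ and $\omega_\xi=\sqrt{\nu_\xi}$. By Assumption 2,
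$$\nu_\xi=(n_k\pi_x)(n_k\pi_{x'})/n_k\ge\delta^2 .$$
Let $(\Delta'_\ell)$ be an independent copy of $(\Delta_\ell)$. Define i.i.d. symmetric matrices indexed by $\Xi$, and their sum, by
$$H_\ell\big((x,x'),(y,y')\big)=\rho^{-1}\omega_{(x,x')}\,\omega_{(y,y')}\,\Delta_{\ell,xy}\,\Delta'_{\ell,x'y'},\qquad H=\sum_\ell H_\ell .$$

Let $G=(V,E)$ be a loopless multigraph without isolated vertices. For a layer assignment $\phi:E\to[L]$, put
$$Z(G,\phi)=\sum_{\xi\in\Xi^V}\ \prod_{i\in V}\nu_{\xi_i}^{1-\deg(i)/2}\prod_{a=ij\in E}H_{\phi(a)}(\xi_i,\xi_j).$$
For $k\in[K_0]^V$, let $t(G,k,\phi)=\rho^{-|E|/2}\,\mathbb E\prod_{a=ij}\Delta_{\phi(a),\theta_i\theta_j}$, where the $\theta_i$ are drawn independently from $\pi$ on $\mathcal K_{k_i}$. Independence of the two copies gives
$$\mathbb EZ(G,\phi)=\sum_{k\in[K_0]^V}\Big(\prod_{i\in V}n_{k_i}\Big)\,t(G,k,\phi)^2\ \ge0. \tag{6}$$

Call $\phi$ *proper* if parallel edges receive different layers. Every edge set $\alpha$ arises from a multigraph $G$, a proper $\phi$, and an injection of $V$ into $[n]$. Hence
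$$\sum_{|\alpha|=e}t_\alpha^2\le\sum_G\ \sum_{\phi\text{ proper}}\mathbb EZ(G,\phi), \tag{7}$$
where $G$ runs over the at most $(2e)^{2e}$ isomorphism classes with $e$ edges.

**Step 2: Reduction to five random variables.** The quantity $Z(G,\phi)$ factors over the connected components of $G$. A component consisting of one edge contributes $\omega^\top H_\ell\omega$, which is zero by (1).

By (6), we may enlarge the inner sum in (7), requiring properness only on components that consist of two or three parallel edges. The enlarged sum still factors over components. For $m=2,3$, a component of $m$ parallel edges contributes
$$U_m=\sum_{\xi,\xi'}(\nu_\xi\nu_{\xi'})^{1-m/2}\sum_{\ell_1,\dots,\ell_m\text{ distinct}}\ \prod_{j=1}^mH_{\ell_j}(\xi,\xi').$$
Every other component contributes its graph sum with $H$ on each edge. For a triangle this is $U_1=\operatorname{tr}H^3$. Lemma 4 bounds the remaining ones in terms of $U_4=\operatorname{tr}H^4$ and $U_5=\|H\omega\|^2$.

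Thus a component with $e'$ edges contributes at most $(2\delta^{-2}R)^{e'}$ in absolute value, where $R=\max(1,|U_1|,\dots,|U_5|)$. It follows that
$$\sum_{|\alpha|=e}t_\alpha^2\le(8\delta^{-2}e^2)^e\,\mathbb ER^e. \tag{8}$$

**Step 3: Consequences of $M\le1$.** If $(G,\phi)$ is one of the eight shapes and uses $c$ layers, then (2) and (6) give $0\le L^c\,\mathbb EZ(G,\phi)\le C$. Write $\bar H=\mathbb EH_1$ and $\Gamma=\mathbb E[\operatorname{vec}(H_1)\operatorname{vec}(H_1)^\top]$, so that $\|\Gamma\|_{\rm F}^2=\mathbb E(\operatorname{tr}H_1H_2)^2$. In the order of Table 1, the following eight numbers are therefore at most $C$:
$$\begin{gathered}L\,\mathbb E\|H_1\omega\|^2,\qquad L^2\|\bar H\omega\|^2,\qquad L^2\|\bar H\|_{\rm F}^2,\qquad L^2\|\Gamma\|_{\rm F}^2,\\ L\,|\mathbb E\operatorname{tr}H_1^3|,\qquad L\,\mathbb E(\operatorname{tr}H_1^3)^2,\qquad L\,\mathbb E\operatorname{tr}H_1^4,\qquad L^2\|\mathbb EH_1^2\|_{\rm F}^2 .\end{gathered} \tag{9}$$

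**Step 4: Each $U_j$ satisfies $\mathbb E|U_j|\le C$.**

*The variable $U_5$.* Expanding the square gives $\mathbb EU_5\le L\,\mathbb E\|H_1\omega\|^2+L^2\|\bar H\omega\|^2\le C$.

*The variable $U_4$.* For $J\subseteq[L]$, let $H_J=\sum_{\ell\in J}H_\ell$ and $Q_J=\sum_{\ell\in J}H_\ell^2$. By (9),
$$\mathbb E\|Q_J\|_{\rm F}^2\le L\,\mathbb E\operatorname{tr}H_1^4+L^2\|\mathbb EH_1^2\|_{\rm F}^2\le C. \tag{10}$$
Let $s_\ell$ be independent uniform signs. For symmetric $Y$ and $Y'$, we have $\operatorname{tr}(YY'YY')\le\operatorname{tr}(Y^2Y'^2)$. Averaging over the signs therefore gives $\mathbb E_s\operatorname{tr}(\sum_{\ell\in J}s_\ell H_\ell)^4\le3\|Q_J\|_{\rm F}^2$. By symmetrization,
$$\big(\mathbb E\operatorname{tr}H_J^4\big)^{1/4}\le L\|\bar H\|_{\rm F}+2\big(3\,\mathbb E\|Q_J\|_{\rm F}^2\big)^{1/4}\le C. \tag{11}$$
Taking $J=[L]$ bounds $\mathbb EU_4$.

*The variables $U_2$ and $U_3$.* Expand $U_m^2$, and sort the pairs of layer tuples by the number $j$ of layers they share. There are at most $CL^{2m-j}$ such pairs. Let $q$ and $q'$ range over $\Xi^2$. Since $\nu\ge\delta^2$,
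$$\mathbb EU_m^2\le C\sum_{j=0}^m\sum_{q,q'}\big|L\,\Gamma(q,q')\big|^j\,\big|L^2\bar H(q)\bar H(q')\big|^{m-j}.$$
Both arrays have Euclidean norm at most $C$, by (9). An entrywise product of $m\ge2$ such arrays has absolute sum at most $C$.

*The variable $U_1$.* Write $U_1=\sum_\ell\operatorname{tr}H_\ell^3+3\Sigma_2+\Sigma_3$, where
$$\Sigma_2=\sum_{\ell\ne\ell'}\operatorname{tr}(H_\ell H_{\ell'}^2),\qquad \Sigma_3=\sum_{\ell,\ell',\ell''\text{ distinct}}\operatorname{tr}(H_\ell H_{\ell'}H_{\ell''}).$$
The first sum has second moment at most $(L\,\mathbb E\operatorname{tr}H_1^3)^2+L\,\mathbb E(\operatorname{tr}H_1^3)^2\le C$.

For the other two we use the standard decoupling by a uniformly random subset $J\subseteq[L]$ (see [23]):
$$\mathbb E_J\operatorname{tr}(H_JQ_{J^c})=\tfrac14\Sigma_2,\qquad \mathbb E_J\operatorname{tr}(H_JH_{J^c}^2)=\tfrac14\Sigma_2+\tfrac18\Sigma_3 .$$
For fixed $J$ and a fixed symmetric matrix $Y$,
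$$\mathbb E(\operatorname{tr}H_JY)^2\le\big(L\|\Gamma\|_{\rm F}+L^2\|\bar H\|_{\rm F}^2\big)\|Y\|_{\rm F}^2\le C\|Y\|_{\rm F}^2 .$$
Apply this conditionally on the layers outside $J$, with $Y=Q_{J^c}$ and with $Y=H_{J^c}^2$. By (10), (11) and Jensen's inequality, $\|\Sigma_2\|_2+\|\Sigma_3\|_2\le C$.

**Step 5: High moments.** Each $U_j$ satisfies the hypotheses of Lemma 5. Hence $\|U_j\|_{2e}\le Ce^{4+8b}$, and so $\mathbb ER^e\le(Ce^{4+8b})^e$. Substituting this into (8) proves (5). ∎

### A.2 Proof of Lemma 1

We use the method of moments. Expand $\mathbb E_0\prod_{j=1}^pT_{F_j}^{\rm ideal}$ over tuples $(\alpha_1,\dots,\alpha_p)$. For an edge, node or layer that occurs in the tuple, let $m(\cdot)$ be the number of indices $j$ for which $\alpha_j$ uses it. A term vanishes unless every edge has $m\ge2$, and then the same holds for nodes and layers. Let $x_E$, $x_V$ and $x_L$ be the sums of $m-2$ over edges, nodes and layers.

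The tuples fall into boundedly many orbits. Since $|\mathbb E_0X_a^m|\le\rho^{1-m/2}$, relation (2) shows that an orbit contributes at most
$$C\big(\rho^{-x_E}n^{-x_V}L^{-x_L}\big)^{1/2}.$$
All eight shapes have maximum degree two. So at each node $i$,
$$\sum_{a\ni i}(m(a)-2)\le\Big(1-\frac2{m(i)}\Big)\sum_{a\ni i}m(a)\le2(m(i)-2).$$
Summing over nodes gives $x_E\le x_V$. Each shape has at most six edges in a layer, and the same argument gives $x_E\le6x_L$. With $d=\min(1,n\rho)$, the contribution is thus at most $C(Ld^6)^{-x_L/2}n^{-(x_V-x_E)/2}$. This tends to zero unless $x_L=x_E=x_V=0$.

In that case, suppose that $\alpha_j$ and $\alpha_{j'}$ share an edge $a$. They are the only two sets using its nodes and its layer. Any edge of either set that shares a node or layer with $a$ must then belong to both. All eight shapes are irreducible, so $\alpha_j=\alpha_{j'}$.

The surviving tuples therefore consist of equal pairs, and different pairs share no node or layer. Dropping this last restriction from the resulting sum of products of variances changes it by $O(1/n+1/L)$. After division by $\prod_j\sigma_{F_j}$, we obtain the Wick formula for $N(0,I)$. ∎

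### A.3 Proof of Lemma 2

Given $\theta$ and $(\Delta_\ell)$, the $X_a$ are independent, with means $q_a\in[-1,1]$ and variances at most one. Let $Y_a\in\{-2,2\}$ be conditionally independent with the same means. Their conditional variances are at least three.

A multilinear polynomial $f$ in independent variables has mean $f(q)$ and variance $\sum_{\gamma\ne\emptyset}(\partial_\gamma f(q))^2\prod_{a\in\gamma}\operatorname{Var}(X_a)$. Replacing $X$ by $Y$ thus preserves the conditional mean and does not decrease the conditional variance. Hence
$$\operatorname{Var}_1T_F^{\rm ideal}\le|F|^{-1}\sum_{\alpha,\beta\in F}\big(4^{|\alpha\cap\beta|}\,t_{\alpha\triangle\beta}-t_\alpha t_\beta\big),\qquad t_\emptyset=1 .$$
Pairs that share no node and no layer contribute zero. For the other pairs we drop the term $-t_\alpha t_\beta=-t_\alpha^2$.

Write $v=v(F)$ and $c=c(F)$. Consider one of the boundedly many orbits of pairs, with $s$ shared nodes and $r$ shared layers, where $s+r\ge1$. It contains at most $Cn^{2v-s}L^{2c-r}$ pairs. Let $\alpha\triangle\beta$ have $e'$ edges, $v'$ nodes and $c'$ layers. By Theorem 1 and (2), the orbit contributes at most
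$$CM^{e'}\,n^{v-s-v'/2}\,L^{c-r-c'/2}.$$

If $\alpha\cap\beta=\emptyset$, then $(e',v',c')=(2e,2v-s,2c-r)$, and the bound is $CM^{2e}n^{-s/2}L^{-r/2}$. Otherwise $e'\le2e-2$. Every unshared node or layer occurs in $\alpha\triangle\beta$, so $v'\ge2(v-s)$ and $c'\ge2(c-r)$. The bound is then at most $C(1+M)^{2e-2}$. ∎

### A.4 Proof of Lemma 3

Since $B_a=B_{a^*}$, we have $A_a-A_{a^*}=\sqrt\rho\,(X_a-X_{a^*})$. Expand the product in $S_F$ according to the set $\gamma\subseteq\alpha$ of edges replaced by their twins. The terms with $\gamma=\emptyset$ give $T_F^{\rm ideal}$.

If $\gamma\ne\emptyset$, the replacement adds $2|\gamma|$ nodes. It removes fewer than $2|\gamma|$, because no shape in Table 1 has a component consisting of one edge. So the new edge set belongs to a motif $F'$ with $e$ edges, $c(F)$ layers and at least $v(F)+1$ nodes.

As a polynomial in $X$, $\rho^{-e/2}S_F$ is invariant under the node and layer permutations. The absolute values of its coefficients sum to at most $2^e|F|$. Thus $R_F$ is a linear combination of boundedly many $T_{F'}^{\rm ideal}$, with coefficients at most $2^e(|F|/|F'|)^{1/2}\le Cn^{-1/2}$ in absolute value. Each $T_{F'}^{\rm ideal}$ has second moment at most one under $\mathbb P_0$. Under $\mathbb P_1$ its second moment is at most $C(1+M)^{2e}$, by Theorem 1 and Lemma 2. This proves the bounds on $R_F$.

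Under $\mathbb P_0$, $\hat B_a$ is an average of $N\ge n^2/C$ independent $\mathrm{Bernoulli}(B_a)$ variables. As $n^2\rho\to\infty$ and $B_a\le1-\delta$, the ratio $\hat B_a(1-\hat B_a)/(B_a(1-B_a))$ tends to one in $L^6$, uniformly in $a$. Hölder's inequality then gives $\hat V_F/(\rho^e|F|\sigma_F^2)\to1$ in $L^1$.

Under $\mathbb P_1$, $N\hat B_a$ is stochastically dominated by $\mathrm{Binomial}(N,\rho)$. Hence $\|\hat B_a\|_6\le C\rho$ and $\mathbb E_1\hat V_F\le C\rho^e|F|$. ∎

### A.5 Proofs of Theorems 2–4

Relabeling the null communities only permutes the statistics. By Assumption 4, we may therefore compute them with the true $z$.

*Theorem 2.* Lemma 3 gives $T_F=T_F^{\rm ideal}/\sigma_F+o_P(1)$ under $\mathbb P_0$. Chebyshev's inequality and a union bound give the first claim. Lemma 1 gives the second.

*Theorem 3.* Let $F=F_n\in\mathcal E$ attain $M$, so that $|\mu_F|=M^e$ with $e\ge2$. By Lemmas 2 and 3, $(\rho^e|F|)^{-1/2}S_F/\mu_F\to1$ in probability, and $\hat V_F=O_P(\rho^e|F|)$. Hence $M^e/|T_F|=O_P(1)$, which proves the claim.

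*Theorem 4.* Statement (i) implies $\mathrm{Adv}_D\to\infty$ for a fixed $D$, and Theorem 1 then gives (iii). Given (iii), the motif attaining $M$ satisfies (ii), by Lemma 2 and $\sigma_F\le1$. Statement (ii) implies (i) with degree six. The claim about power is Theorem 3 with a constant threshold.

For part 2, suppose that $CD_n^{3+4b}M\le1/2$ along a subsequence, with $C$ from Theorem 1. Then $\mathrm{Adv}_{D_n}^2\le4/3$ along it, which excludes strong separation. ∎

### A.6 Proof of Theorem 5

Take $\rho=1$, $B_\ell=1/2$ and uniform $\pi$, and write $c^*=c(F^*)$. The constructions have parameters $\tau,L,m,r,n$. We send $n$, then $r$, then $m$, then $L$ to infinity. We show that $|\mu_{F^*}|$ stays of order $\tau$, while $\mu_F\to0$ for every other irreducible $F$. There are countably many motifs, so a diagonal choice with $\tau\to\infty$ gives the required sequence.

In each construction, $K$ does not depend on $n$, and $\Delta\to0$ uniformly as $n\to\infty$. The matrix $\Delta$ satisfies (1) and is a polynomial of degree at most three in independent signs. Thus Assumptions 1–3 hold with $\delta=1/2$ and $b=6$ once $n$ is large.

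**Part 1: The two wedges.** Index the communities by $\{\pm1\}^r$, and let
$$\Delta_{xy}=\lambda n^{-3/4}\langle s,x+y\rangle,\qquad \lambda^2L^{c^*/2}=\tau .$$
For the cross wedge, $s$ is a fixed unit vector. For the wedge, $s$ is uniform on $\{\pm r^{-1/2}\}^r$.

Given the vectors $s_\ell$, the mean of $X_\alpha$ factors over the connected components of the underlying multigraph. A single edge has mean zero. A component with $v$ nodes and $e\ge2$ edges contributes a factor $O(n^{v/2-3e/4})$ to $\mu_F$. Since $v\le e+1$, this tends to zero unless the component is a path with two edges.

Such a path in layers $\ell,\ell'$ has conditional mean $\lambda^2n^{-3/2}\langle s_\ell,s_{\ell'}\rangle$. So a union of $g$ such paths, using $c$ layers, has
$$|\mu_F|\asymp\tau^gL^{(c-gc^*)/2}\,\Big|\mathbb E\prod_{\text{paths}}\langle s_\ell,s_{\ell'}\rangle\Big|.$$
For the cross wedge, $c\le2g=gc^*$. For the wedge, the expectation tends to zero as $r\to\infty$ unless each path lies in one layer, and then $c\le g=gc^*$. As $L\to\infty$, only the case $c=gc^*$ survives. Then $F$ consists of $g$ copies of $F^*$ that share no node or layer, and it is irreducible only if $g=1$.

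**Part 2: Five of the other shapes.** Let $Y_1,\dots,Y_r$ be independent copies of a symmetric random matrix $Y$, specified below. Let $e^*=e(F^*)$. Let $W$ vanish on the constant vector and act on its orthogonal complement, in a fixed orthonormal basis, as
$$\lambda r^{-1/e^*}\operatorname{diag}(Y_1,\dots,Y_r).$$
Thus $K=1+r\dim Y$ and $\Delta=KW/\sqrt n$.

A motif with a node of degree one has mean zero. Any other motif has $v\le e$ and $\mu_F=O(n^{(v-e)/2})$. As $n\to\infty$, only node-disjoint unions of cycles survive, where an overlap counts as a cycle of length two.

For such a union $G$, let $y(G)$ be the expected product, over its cycles, of the trace of the product of matrices along the cycle. Here each layer carries its own independent copy of $Y$. We choose $Y$ as follows, where $s,s_1,s_2$ are independent uniform signs.

- *Overlap.* Take $Y=1$. The overlap is the only union of cycles with at most two edges, and it has $y=1$.
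- *Triangle.* Take $Y=s_1+s_2+s_1s_2$, so that $\mathbb EY=0$ and $\mathbb EY^3=6$. Among unions with at most three edges, only the one-layer triangle has $y\ne0$.
- *The three shapes with four edges.* Take $Y$ with a law symmetric about zero, so that $y(G)=0$ unless each layer is used an even number of times. This leaves only four unions with at most four edges. Their values of $y$ are listed below, where $w$ is uniform on $\{\pm m^{-1/2}\}^m$.

| $F^*$ | $Y$ | Square | Cross square | 4-cycle $\ell,\ell',\ell,\ell'$ | Double overlap |
|---|---|---|---|---|---|
| Double overlap | $sI_m$ | $m$ | $m$ | $m$ | $m^2$ |
| Square | $s\,ww^\top$ | $1$ | $1/m$ | $O(m^{-2})$ | $O(m^{-2})$ |
| Cross square | uniform symmetric $m\times m$ sign matrix | $O(m^3)$ | $m^3$ | $O(m^2)$ | $O(m^2)$ |

Choose $\lambda$ so that $L^{c^*/2}\lambda^{e^*}y(F^*)=\tau$. Let $F$ be a union of cycles with $e$ edges and $c$ layers. Expand each trace over the $r$ diagonal blocks, and group the cycles that use the same block.

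A partition into $g$ groups occurs $r(r-1)\cdots(r-g+1)$ times and carries the factor $r^{-e/e^*}$. It contributes zero if some group has fewer than $e^*$ edges. As $r\to\infty$, the only partitions that survive have groups $G_1,\dots,G_g$ with exactly $e^*$ edges each. Such a partition contributes to $\mu_F$ an amount of order
$$\tau^gL^{(c-gc^*)/2}\prod_{j=1}^g\frac{y(G_j)}{y(F^*)} .$$

As $m\to\infty$, this vanishes unless every $G_j$ is $F^*$ or, in the last row of the table, a square. In the remaining cases $c\le gc^*$, with equality only if the groups are copies of $F^*$ that share no layer. Letting $L\to\infty$ finishes the argument as in Part 1.

**Part 3: The double triangle.** Take the construction for the triangle, including its factor $r^{-1/3}$, and multiply $W$ by one further independent sign. Choose $\lambda$ so that $L^{1/2}(6\lambda^3)^2=\tau$.

After $n,r\to\infty$, only unions of $g$ one-layer triangles survive. The extra sign forces each layer to contain an even number of them. Such a union has $|\mu_F|\asymp\tau^{g/2}L^{c/2-g/4}$, and $c\le g/2$. Equality holds only for double triangles that share no layer. This proves the first assertion.

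Theorem 4 shows that a family containing $\mathcal E$ is complete. Now suppose that a finite family omits $F^*$. Along the sequence just constructed, $M\to\infty$, so (i) holds. Every member of the family has $\mu_F/\sigma_F\to0$, so (ii) fails. ∎

### A.7 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The first three terms are the signals of the three shapes with two edges. Put $N^2=\sqrt L\,\mathbb E\|W\|_{\rm F}^2$. Since $\|\mathbb EW^2\|_{\rm F}^2\ge(\operatorname{tr}\mathbb EW^2)^2/K$, the cross square gives $M^4\ge N^4/(CK)$.

Conversely, the entries of Table 1 for the cross square and the double overlap are at most $N^4$. Inequality (12) below gives $\sqrt L\,\mathbb E\|W\|_{\rm F}^p\le CN^p$ for $p=3,4,6$. This bounds the entries for the triangle, the square and the double triangle. ∎

*Proposition 1.* Take $L=n$, $\rho=1$, $B_\ell=1/2$, and two equally likely communities labeled $\pm1$. Let $q=L^{-1/2-\varepsilon}$ and $\lambda=L^{\varepsilon/(2D)}$. Set $\Delta_{xy}=\lambda n^{-1/2}sxy$, where $s\sim\mathrm{Bernoulli}(q)$.

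For an edge set with $e$ edges, $v$ nodes and $c$ layers, $t_\alpha=(\lambda/\sqrt n)^eq^c$ if all degrees are even, and $t_\alpha=0$ otherwise. Even degrees imply $v\le e$, so $|\mu_F|\le C\lambda^eL^{-\varepsilon c}$. This is at most $CL^{-\varepsilon/2}$ for $e\le D$. A one-layer cycle of length $2D+1$ has $\mu_F\asymp\lambda^{2D+1}L^{-\varepsilon}=\lambda\to\infty$. ∎

## Appendix B. Useful theoretical results

### B.1 A dimension-free bound for graph sums

We use Grothendieck's inequality in its dual form, together with the bound $K_G<2$ on the real constant [24]. It states that if $Y_{ij}=\langle p_i,q_j\rangle$ for vectors of norm at most one, then $Y/2$ is a convex combination of matrices $fg^\top$, where $f$ and $g$ are sign vectors. This applies whenever $\|Y\|\le1$, by taking $p_i$ to be the coordinate vectors and $q_j$ the columns of $Y$.

**Lemma 4.** Let $H$ be a symmetric matrix indexed by a finite set $\Xi$. Let $\nu_\xi\ge\delta^2$ for all $\xi$, and let $\omega=\sqrt\nu$. Let $G=(V,E)$ be a connected loopless multigraph with $e\ge1$ edges. Suppose that $G$ is not a single, double or triple edge, and is not a triangle. Then
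$$\Big|\sum_{\xi\in\Xi^V}\prod_{i\in V}\nu_{\xi_i}^{1-\deg(i)/2}\prod_{ij\in E}H(\xi_i,\xi_j)\Big|\le\Big(2\delta^{-2}\max\big(\|H\|_{S_4},\|H\omega\|\big)\Big)^e .$$

*Proof.* By homogeneity, assume that $\|H\|_{S_4}\le1$ and $\|H\omega\|\le1$. Then also $\|H\|\le1$. A leaf of $G$ has weight vector $\omega$. Any other vertex $i$ has weights at most $\delta^{-\deg(i)}$. It suffices to prove the bound $2^e$ when the leaves have weight $\omega$ and all other vertices have arbitrary weights in $[-1,1]$. Below, $\Lambda$ denotes a diagonal matrix of such weights, which may differ at each occurrence.

A *terminal* at a vertex $i$ is either an edge from $i$ to a leaf, or a cycle through $i$ of length at least two. Summing over its other vertices leaves a vector indexed by $\xi_i$. This vector is $H\omega$ in the first case. In the second, it is the diagonal of a product $H\Lambda H\cdots H$ with at least two factors $H$. Its Euclidean norm is at most one in both cases, because $\|H\Lambda H\|_{\rm F}\le\|H\|_{S_4}^2\le1$.

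**Part 1: A core.** For each of the following subgraphs, the sum is at most one in absolute value, for all allowed weights.

- (a) A cycle of length at least four. This follows from Hölder's inequality for Schatten norms.
- (b) Two terminals joined by a path, possibly of length zero, and otherwise disjoint. The sum is $p^\top Yq$ with $\|p\|,\|q\|,\|Y\|\le1$.
- (c) Four parallel edges. Here $\sum_{\xi,\xi'}H(\xi,\xi')^4\le\sum_\xi(H^2)(\xi,\xi)^2\le\|H^2\|_{\rm F}^2\le1$.
- (d) A triangle with one edge doubled. The sum is at most $\sum_{\xi,\xi'}H(\xi,\xi')^2\,|(H\Lambda H)(\xi,\xi')|\le1$, by (c) and the Cauchy–Schwarz inequality.

The graph $G$ contains one of these. If it has a cut vertex, its block tree has two end blocks. Each contains a terminal at its cut vertex, and a shortest path between these cut vertices gives (b). If $G$ has no cut vertex and at least four vertices, it is 2-connected and contains (a). If it has no cut vertex and two or three vertices, the excluded cases ensure (c) or (d).

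**Part 2: Removing the rest.** We use a variant of the ear decomposition. Let $G_0$ be the core. Given $G_j\ne G$, leave a vertex of $G_j$ along an edge not in $G_j$. Continue along unused edges until the walk reaches $G_j$, revisits one of its own vertices, or ends at a leaf of $G$. Add the walk to obtain $G_{j+1}$. The vertices at which it attaches to $G_j$ are not leaves of $G$.

Now sum over the new vertices of $G_{j+1}$. There are two cases.

- If the walk did not return to $G_j$, it is a path ending in a terminal. The sum leaves a vector of norm at most one at its starting vertex, which we absorb into the weight there.
- If the walk returned to $G_j$, the sum leaves a factor $Y(\xi_i,\xi_{i'})$ with $\|Y\|\le1$, where possibly $i=i'$. By Grothendieck's inequality, this factor is twice an average of products $f(\xi_i)g(\xi_{i'})$ of signs. We absorb the signs into the weights.

So the supremum of the absolute sum over allowed weights grows by a factor of at most two from $G_j$ to $G_{j+1}$. There are at most $e$ steps. ∎

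### B.2 Moment comparison across layers

**Lemma 5.** Suppose that Assumption 3 holds. Let $U$ be a symmetric function of the i.i.d. pairs $\zeta_\ell=(\Delta_\ell,\Delta'_\ell)$, $\ell\in[L]$. Suppose that $U$ is a sum of terms that each involve at most four pairs, and that it is a polynomial of degree at most four in each $\Delta_\ell$ and each $\Delta'_\ell$. Then $\|U\|_p\le Cp^{4+8b}\,\mathbb E|U|$ for every even $p$.

*Proof.* Write $\kappa_m=m^bL^{1/4-1/(2m)}$. Let $f$ be a polynomial of degree at most four with values in a Hilbert space, and let $f_i$ be its coordinates. For an integer $m\ge2$, Minkowski's inequality gives
$$\big\|\,\|f(\Delta)\|\,\big\|_m^2\le\sum_i\|f_i(\Delta)\|_m^2\le\kappa_m^2\,\mathbb E\|f(\Delta)\|^2. \tag{12}$$

The Hoeffding decomposition writes $U=\sum_{k\le\min(4,L)}U^{(k)}$, with orthogonal parts $U^{(k)}=\sum_{|I|=k}g_k(\zeta_I)$. Each $g_k$ is symmetric, has mean zero in each argument, and obeys the same degree bounds as $U$. Also
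$$\|U^{(k)}\|_2^2=\binom Lk\|g_k\|_2^2\ge(L/k)^k\|g_k\|_2^2\qquad(k\ge1).$$

Fix $k\ge1$ and expand $\mathbb E(U^{(k)})^p$. Partition the $kp$ index positions according to equality of layers. There are at most $(kp)^{kp}$ partitions. A partition contributes only if its block sizes $m_1,\dots,m_q$ all lie in $[2,p]$, and it arises from at most $L^q$ choices of layers.

For one such choice, apply Hölder's inequality to the $q$ variables in turn, using exponent $m_j$ for the variable that occurs in $m_j$ factors. This bounds the expectation by a product of $p$ iterated norms of $g_k$. In each iterated norm, work from the innermost variable outward, and use (12) to replace $L^{m_j}$ by $L^2$. This is allowed because the norms already replaced form a Hilbert norm. Each pair $\zeta$ consists of two independent matrices, so it costs a factor $\kappa_{m_j}^2$.

Since $\sum_jm_j=kp$, the partition contributes at most
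$$L^q\prod_{j=1}^q\kappa_{m_j}^{2m_j}\,\|g_k\|_2^p\le p^{2bkp}L^{kp/2}\|g_k\|_2^p .$$
Hence $\|U^{(k)}\|_p\le Cp^{k+2bk}\|U^{(k)}\|_2$. Summing over $k$ gives $\|U\|_p\le Cp^{4+8b}\|U\|_2$. Finally, the case $p=4$ and the interpolation inequality $\|U\|_2\le\|U\|_1^{1/3}\|U\|_4^{2/3}$ give $\|U\|_2\le C\|U\|_1$. ∎
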